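# Additivity Is Necessary for MDS and Almost Affine Codes to Achieve the MDS-PIR Capacity With Three or More Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private information retrieval (PIR) from noncolluding nodes that store $f$ files, each encoded stripe by stripe with the same almost affine $[n,k]$ code, $1\le k<n$. This class contains all linear codes and all maximum distance separable (MDS) codes, linear or not. We determine which of these codes achieve the MDS-PIR capacity, allowing arbitrary one-round protocols with vanishing error. For two files, a condition on the generalized Hamming weights is necessary and sufficient. For every $f\ge3$, and as $f\to\infty$, one further condition is needed: after relabeling its symbols, the code must be a subgroup of a product of abelian groups. We also show that, for fixed $n>k\ge2$, the worst-case PIR capacity of an $[n,k]$ MDS code, over alphabets that may depend on $f$, is $\Theta(1/\sqrt f)$.

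## I. Introduction

A private information retrieval (PIR) protocol [1] lets a user fetch one of $f$ files from $n$ storage nodes while no single node learns which file is wanted. The best possible ratio of file size to download is the PIR capacity. Sun and Jafar [2] found it for replicated storage. Banawan and Ulukus [3] showed that for a linear $[n,k]$ maximum distance separable (MDS) storage code it equals the *MDS-PIR capacity*

$$
\mathsf C_f=(1+\rho+\dots+\rho^{f-1})^{-1},\qquad \rho=k/n. \tag{1}
$$

Lin, Kumar, Rosnes, and Graell i Amat [4], [5] asked which other codes achieve (1). They showed that a linear code does so whenever some collection of its information sets covers all coordinates equally often. They derived a necessary condition for such a collection in terms of generalized Hamming weights and conjectured that it is sufficient. In [6] they proved that (1) is the capacity of the linear codes having such a collection.

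These protocols cancel undesired files by using the fact that a sum of codewords is a codeword. The converse proofs, however, use only information sets. This leaves open whether linearity is needed. A protocol may apply arbitrary functions to arbitrarily many stripes, and nonlinear storage is known to help when files are encoded jointly [7].

In this paper, we answer the question for almost affine codes [8], a class containing all linear codes and all MDS codes. With three or more files, such a code achieves (1) if and only if it satisfies the weight condition of [4] and is additive (Theorem 2). With two files, the weight condition alone decides. We then show that the loss from nonlinearity can be arbitrarily large. For fixed $n>k\ge2$, the infimum of the capacity over all $[n,k]$ MDS codes is $\Theta(1/\sqrt f)$ (Theorem 3), whereas every linear MDS code has capacity above $1-\rho$.

The main contributions are the necessity of additivity and the upper bound in Theorem 3. The statements about weights, including the conjecture of [4], follow by combining the converse method of [2], [3], [6] with classical matroid theory [10], [11]. The additivity proof uses ideas from commutator theory [12] and common information [13]. Abelian structure plays a related role in the correlation inequalities of [14]. Theorem 3 uses the cube inequality of [15] in a hybrid argument inspired by lifting theorems [16].

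*Notation:* We write $[a]=\{1,\dots,a\}$, $\sigma_t(x)=x+\dots+x^t$, and $\sigma_t=\sigma_t(\rho)$, so that $k/\mathsf C_f=n\sigma_f$. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$. Logarithms are to the base $q$, the alphabet size, unless stated otherwise. A set used as a subscript selects the corresponding coordinates.

## II. Preliminaries and System Model

### A. Definitions

**Definition 1** ([8]). Let $|\Sigma|=q\ge2$. A code $\mathcal C\subseteq\Sigma^n$ of size $q^k$ is an *almost affine $[n,k]$ code* if $r(S)=\log|\mathcal C_S|$ is an integer for every $S\subseteq[n]$.

By [8], $r$ is the rank function of a matroid, and a uniform codeword projects to a uniform element of $\mathcal C_S$. The bases of this matroid are the *information sets*. The code is MDS if every set of $k$ coordinates is an information set. We assume $1\le k<n$ throughout.

**Definition 2.** The generalized Hamming weights of $\mathcal C$ are $d_s=\min\{|S|:r([n]\setminus S)=k-s\}$, $s\in[k]$ (see [9]). The code, or its matroid, is *balanced* if $d_s\ge ns/k$ for all $s$. Equivalently,

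$$
r(S)\ge\rho|S|\quad\text{for all }S\subseteq[n]. \tag{2}
$$

**Definition 3.** The code $\mathcal C$ is *additive* if there are abelian group operations $+_1,\dots,+_n$ on $\Sigma$ for which $\mathcal C$ is a subgroup of $\prod_j(\Sigma,+_j)$.

### B. System Model

The files $X^{(1)},\dots,X^{(f)}$ are independent. Each consists of $\beta$ independent uniform codewords of $\mathcal C$, called stripes. Node $j$ stores $X_j$, the $j$-th symbols of all $f\beta$ stripes.

### C. Privacy Model

To retrieve file $\theta$, the user draws queries $Q=(Q_1,\dots,Q_n)$ independently of the files. Privacy means that the law of each $Q_j$ does not depend on $\theta$. Node $j$ returns an answer $A_j$, an arbitrary function of $(Q_j,X_j)$ with values in a set of size $q^{\ell_j(Q_j)}$. The user estimates $X^{(\theta)}$ from $\theta$, $Q$, and $A=(A_1,\dots,A_n)$.

**Definition 4.** The download is $\mathsf D=\sum_j\mathbb E\,\ell_j(Q_j)$, and the rate is $k\beta/\mathsf D$. The *PIR capacity* $\mathsf C_f(\mathcal C)$ is the largest limiting rate of a sequence of protocols whose error probability tends to zero for every $\theta$. The number of stripes is unrestricted.

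Freezing one file at a suitable value shows that $\mathsf C_f(\mathcal C)$ is nonincreasing in $f$. We denote its limit by $\mathsf C_\infty(\mathcal C)$ and put $\mathsf C_\infty=1-\rho$.

Along a sequence of protocols, with $\mathcal C$ and $f$ fixed, $o(\beta)$ denotes a quantity whose ratio to $\beta$ tends to zero. Fano's inequality gives $\mathsf H(X^{(\theta)}\mid A,Q)=o(\beta)$.

## III. Capacity-Achieving PIR Protocol

### A. Covering by Information Sets

The following lemma produces a matrix $\Lambda_{k,n}$ in the sense of [4], and so confirms Conjecture 1 of that paper.

**Lemma 1.** A balanced matroid of rank $k$ on $n$ elements has bases $I_1,\dots,I_n$, not necessarily distinct, that contain each element exactly $k$ times.

*Proof:* Edmonds' theorem [10] states that a matroid can be partitioned into $n$ independent sets if $|S|\le n\,r(S)$ for all $S$. By (2), this applies after each element is replaced by $k$ parallel copies. There are then $nk$ elements, so all $n$ parts are bases. ∎

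### B. PIR Protocol

Let $\mathcal C$ be balanced. We combine the information sets of [4] with variable-length answers as in [17]. The protocol uses $\beta=n(n-k)$ stripes and $kn$ answer slots. Node $j$ adds symbols with $+_j$ if $\mathcal C$ is additive, and with any abelian group operation otherwise.

*Step 1. Assignment.* Assign each $I_a$ to $k$ slots and to $n-k$ stripes, so that every slot and every stripe receives one set. Choose the two assignments uniformly and independently.

*Step 2. Undesired files.* For each $m\ne\theta$, independently choose a uniform matching with $k(n-k)$ edges between slots and stripes. Use it at all nodes.

*Step 3. Desired file.* For node $j$, choose a uniform bijection from the slots whose set avoids $j$ to the stripes whose set contains $j$. Both collections have size $k(n-k)$.

*Step 4. Answers.* Each node receives its $f$ matchings. For every slot matched in at least one file, it returns the sum of the matched symbols.

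### C. Achievable PIR Rate

**Theorem 1.** Let $\mathcal C$ be a balanced almost affine code. If $f=2$ or $\mathcal C$ is additive, then the rate $\mathsf C_f$ is achievable with zero error.

*Proof:* Each node sees $f$ independent uniform matchings, so the protocol is private.

In any slot, the undesired files contribute either nothing or a codeword. Indeed, for $f=2$ there is at most one summand, and otherwise $\mathcal C$ is a group. The nodes of the slot's information set reveal this codeword, and the user subtracts it from the other answers. Every desired stripe is thus obtained on an information set.

A slot is unmatched in a given file with probability $\rho$. Hence $\mathsf D=kn^2(1-\rho^f)$, and the rate is $(1-\rho)/(1-\rho^f)$. ∎

## IV. Codes That Achieve the MDS-PIR Capacity

**Theorem 2.** Let $\mathcal C$ be an almost affine $[n,k]$ code with $1\le k<n$. Then $\mathsf C_f(\mathcal C)\le\mathsf C_f$ for all $f\ge2$, and the following hold.

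1. For $f=2$, equality holds if and only if $\mathcal C$ is balanced.
2. For each $f\in\{3,4,\dots,\infty\}$, equality holds if and only if $\mathcal C$ is balanced and additive.

If $\mathcal C$ is not both balanced and additive, there is a constant $c>0$, depending only on $\mathcal C$, such that $1/\mathsf C_f(\mathcal C)\ge1/\mathsf C_f+c$ for all $f\ge3$.

**Example 1.** A finite affine plane of order $q$ defines a $[q+1,2]$ MDS code, in which a point is encoded by the line through it in each parallel class. If the code is additive, adding a fixed codeword is a translation of the plane. Conversely, in a translation plane the parallel classes are coset partitions of an abelian group. Thus every plane achieves the MDS-PIR capacity for two files, and exactly the translation planes achieve it for three or more.

To prove Theorem 2, we first show that in a nearly optimal protocol the answers on any information set nearly determine all others, once the desired file is known. For a nonadditive code, this limits how well an answer can mix two undesired files. That limit contradicts near optimality.

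### A. Bounds on the Answers

The first lemma is the principal partition [11], stated for lattices because we need it twice.

**Lemma 2.** On a finite lattice with least element $\mathbf 0$ and greatest element $\mathbf 1$, let $w$ be modular and strictly increasing, and let $r$ be submodular and nondecreasing, with $w(\mathbf 0)=r(\mathbf 0)=0$. There are a chain $\mathbf 0=\zeta_0<\dots<\zeta_s=\mathbf 1$ and slopes $0\le\mu_1<\dots<\mu_s$ such that

$$
r(\zeta)-r(\zeta_{l-1})\ge\mu_l\bigl(w(\zeta)-w(\zeta_{l-1})\bigr)\quad\text{for }\zeta\ge\zeta_{l-1}, \tag{3}
$$

with equality at $\zeta=\zeta_l$. They are preserved by lattice isomorphisms that preserve $r$ and $w$. With $\mu_0=0$ and $\lambda_l=\mu_{l+1}-\mu_l\ge0$,

$$
r(\gamma)\ge\sum_{l=0}^{s-1}\lambda_l\bigl(w(\gamma\vee\zeta_l)-w(\zeta_l)\bigr) \tag{4}
$$

for every $\gamma$, with equality at $\gamma=\mathbf 1$.

*Proof:* Given $\zeta_{l-1}\neq\mathbf 1$, let $\mu_l$ be the largest number satisfying (3). The elements giving equality are the zeros of a nonnegative submodular function, so they are closed under joins. Let $\zeta_l$ be the largest of them. This construction involves no choices, and maximality gives $\mu_{l+1}>\mu_l$. Next,

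$$
\begin{aligned}
r(\gamma\wedge\zeta_l)-r(\gamma\wedge\zeta_{l-1})
&\ge r\bigl((\gamma\wedge\zeta_l)\vee\zeta_{l-1}\bigr)-r(\zeta_{l-1})\\
&\ge\mu_l\bigl(w(\gamma\wedge\zeta_l)-w(\gamma\wedge\zeta_{l-1})\bigr),
\end{aligned}
$$

with equality if $\gamma=\mathbf 1$. Summation by parts and modularity give (4). ∎

**Definition 5.** A *congruence* $\gamma$ of $\mathcal C$ consists of one equivalence relation on $\Sigma$ for each coordinate, with all classes of one size $q^{w(\gamma)}$, such that two codewords equivalent on an information set are equivalent everywhere. We write $\gamma(x)$ for the list of classes of the symbols of $x$.

If $c$ is a uniform codeword, then given $\gamma(c)$ its symbols on any information set are independent and uniform on their classes. For $T\subseteq[f]$, let $Y_T^\gamma$ consist of $\gamma(X^{(m)})$ for $m\in T$ and $X^{(m)}$ for $m\notin T$. Define

$$
h_T^\gamma(j)=\mathsf H(A_j\mid Q,Y_T^\gamma).
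$$

Only $Q_j$ and the $j$-th coordinate of $Y_T^\gamma$ matter in this conditioning. By privacy, $h_T^\gamma(j)$ does not depend on $\theta$. We omit the superscript for the congruence with a single class, which has $w=1$.

**Lemma 3.** Let $\theta\notin T$ and $F\subseteq[n]$, and let $B$ be a basis of the matroid contracted by $F$. Then

$$
\sum_{j\notin F}h^\gamma_{T\cup\{\theta\}}(j)\ge(k-r(F))\,w(\gamma)\beta+\sum_{j\in B}h^\gamma_T(j)-o(\beta). \tag{5}
$$

If $\mathcal C$ is balanced and $r(F)=\rho|F|$, then for every $T\subseteq[f]$,

$$
\sum_{j\notin F}h_T^\gamma(j)\ge(n-|F|)\,\sigma_{|T|}\,w(\gamma)\beta-o(\beta). \tag{6}
$$

*Proof:* Let the user request $\theta$, and put $Y=(Q,Y^\gamma_{T\cup\{\theta\}},X_F)$. The left side of (5) is at least

$$
\mathsf H(A\mid Y)\ge\mathsf H(X^{(\theta)}\mid Y)+\mathsf H(A_B\mid Y,X^{(\theta)})-o(\beta).
$$

A basis of $F$ together with $B$ is an information set. The independence noted above therefore turns these two entropies into the two terms on the right of (5).

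Under the additional assumptions, the contracted matroid is balanced of rate $\rho$. Average (5) over the bases from Lemma 1 and use induction on $|T|$ to obtain (6). ∎

We can now treat the weight condition. Apply Lemma 2 to the subsets of $[n]$, with cardinality and matroid rank. Put $P_l=\zeta_l\setminus\zeta_{l-1}$. By (3), restricting to $\zeta_l$ and contracting $\zeta_{l-1}$ gives a balanced matroid of rate $\mu_l$ on $P_l$. A union of bases of these matroids, over $l>i$, is a basis of the contraction by $\zeta_i$.

Write $E_t(i)=\sum_{j\notin\zeta_i}h_{[t]}(j)/\beta$. Averaging (5) by Lemma 1 gives

$$
E_{t+1}(i)\ge\sum_{l>i}\mu_l|P_l|+\mu_{i+1}E_t(i)+\sum_{i<l<s}\lambda_lE_t(l)-o(1).
$$

All coefficients are nonnegative, and the numbers $\sum_{l>i}|P_l|\sigma_t(\mu_l)$ satisfy this recursion with equality. They are therefore lower bounds on $E_t(i)$, up to $o(1)$. Since $\mathsf D\ge\beta E_f(0)$ and $\sum_l|P_l|\mu_l=n\rho$, Jensen's inequality yields

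$$
\frac{k}{\mathsf C_f(\mathcal C)}\ge\sum_l|P_l|\sigma_f(\mu_l)\ge n\sigma_f+\sum_l|P_l|(\mu_l-\rho)^2,\qquad f\ge2. \tag{7}
$$

The last sum vanishes only if $\mathcal C$ is balanced. For balanced codes we need the following stability statement.

**Lemma 4.** Let $\mathcal C$ be balanced, and suppose $\mathsf D\le(n\sigma_f+\varepsilon)\beta+o(\beta)$ with $\varepsilon\ge0$. Put $t=f-1$, $\theta=f$, and $U=(Q,X^{(f)})$. Then

$$
\sum_jh_{[t]}(j)\le(n\sigma_t+\varepsilon/\rho)\beta+o(\beta), \tag{8}
$$

and every information set $I$ satisfies

$$
\mathsf H(A\mid A_I,U)\le(kn+1)\varepsilon\beta+o(\beta). \tag{9}
$$

*Proof:* Write $h=h_{[t]}$. Since $n\sigma_f=k+k\sigma_t$, recovery gives

$$
\sum_{j\in I}h(j)=\mathsf H(A_I\mid U)\le\mathsf H(A\mid U)\le(k\sigma_t+\varepsilon)\beta+o(\beta). \tag{10}
$$

Averaging over the sets of Lemma 1 proves (8).

Let $F_\tau=\{j:h(j)>\tau\}$. By the greedy algorithm, the maximum of the left side of (10) over $I$ is $\int_0^\infty r(F_\tau)\,d\tau$. By (6) with $F=\emptyset$, it follows that

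$$
\int_0^\infty\bigl(r(F_\tau)-\rho|F_\tau|\bigr)\,d\tau\le\varepsilon\beta+o(\beta).
$$

The integrand is a nonnegative integer multiple of $1/n$. Hence it vanishes for some $\tau$ between $\min h$ and $\min h+n\varepsilon\beta+o(\beta)$. The complement of this $F_\tau$ is nonempty, so (6) gives $\tau\ge\sigma_t\beta-o(\beta)$. Thus $\min h\ge(\sigma_t-n\varepsilon)\beta-o(\beta)$, and (9) follows from (10). ∎

### B. A Permutation Group Attached to the Code

In this subsection and the next, the matroid of $\mathcal C$ is connected and $k\ge2$. In particular, any two coordinates lie on a common circuit.

An *exchange* from $i$ to $j\neq i$ is a set $J$ of $k-1$ coordinates such that $J\cup\{i\}$ and $J\cup\{j\}$ are information sets. One exists for every such pair. For each parameter $v\in\Sigma^J$, the codewords with $c_J=v$ define a bijection $c_i\mapsto c_j$ of $\Sigma$.

A *route* $P$ is a sequence of consecutive exchanges. Let $T_{P,v}$ be the composition of their bijections, where $v$ lists the parameters. Reversing the route with the same parameters inverts this map.

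**Definition 6.** The group $\Gamma_j$ is generated by all permutations $T_{P,v'}^{-1}T_{P,v}$, where $P$ is a route starting at $j$.

**Lemma 5.**

1. If $P$ runs from $i$ to $j$, then $T_{P,v}$ conjugates $\Gamma_i$ onto $\Gamma_j$.
2. There is a Latin square operation $\circ$ on $\Sigma$, with an identity element, such that all maps $L_x:y\mapsto x\circ y$ and $R_x:y\mapsto y\circ x$ lie in $\Gamma_j$. In particular, $\Gamma_j$ is transitive.
3. If $\Gamma_j$ has trivial point stabilizers, then $\mathcal C$ is additive.

*Proof:* 1) Prefixing $P$ to a route from $j$ shows that $T_{P,v}^{-1}\Gamma_jT_{P,v}\subseteq\Gamma_i$. Reversal gives the other inclusion.

2) Since $k\ge2$, some circuit contains $j$ and two further coordinates $i,i'$. Extend this circuit minus $j$ to an information set, and fix the symbols of that set outside $\{i,i'\}$. The resulting triples $(c_j,c_i,c_{i'})$ form a Latin square.

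Choose one triple $(e,y_0,z_0)$. Define $y(x)$ and $z(x)$ by requiring $(x,y(x),z_0)$ and $(x,y_0,z(x))$ to be triples. Define $x\circ x'$ by requiring $(x\circ x',y(x),z(x'))$ to be a triple. Then $e$ is an identity. Each $R_x$ goes from $j$ to $i$ and back along one exchange, and each $L_x$ does the same through $i'$.

3) By part 1, all the groups have trivial stabilizers. The maps $L_x$ and $R_x$ agree at $e$, so they are equal. Also $\Gamma_j=\{L_x:x\in\Sigma\}$ and $L_xL_y=L_{x\circ y}$. Hence each $\Gamma_j$ is abelian. Fix a codeword $c^0$ and identify the $j$-th alphabet with $\Gamma_j$ through $g\mapsto gc_j^0$.

Let $I$ be an information set, let $j\notin I$, and write $c_j=\Phi(c_I)$. For $i\in I$, either $\Phi$ does not depend on $c_i$, or $I\setminus\{i\}$ is an exchange from $i$ to $j$. In the latter case its bijections $T_v$ differ by elements of the abelian group $\Gamma_j$. The isomorphism $\psi_i(g)=T_vgT_v^{-1}$ therefore does not depend on $v$, so adding $g$ to $c_i$ always adds $\psi_i(g)$ to $c_j$. As $\Phi(0)=0$, the map $\Phi$ is a homomorphism. ∎

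Fix $j$ and write $\Gamma=\Gamma_j$. Let $\mathcal L$ be the lattice of $\Gamma$-invariant equivalence relations on $\Sigma$. By transitivity, the classes of $\gamma\in\mathcal L$ have a common size $q^{w(\gamma)}$. Let $\gamma'$ be the least element of $\mathcal L$ that contains all pairs

$$
(y,gy)\quad\text{with}\quad x\mathrel\gamma y\ \text{ and }\ g\in\operatorname{Stab}(x).
$$

Put $\alpha=\mathbf 1'$. By Lemma 5, $w(\alpha)>0$ if $\mathcal C$ is not additive.

**Lemma 6.**

1. The function $w$ is modular, and $\gamma\mapsto w(\gamma')$ is nondecreasing and submodular.
2. Let $\gamma$ be the least element of $\mathcal L$ that makes $x^1,\dots,x^R\in\Sigma$ equivalent, and let $G$ be generated by their stabilizers. Then $G$ preserves every $\alpha$-class, and $\log|Gx^1|\ge w(\gamma')$.

*Proof:* For $\gamma\in\mathcal L$, let $N_\gamma$ be the normal subgroup of $\Gamma$ that preserves every $\gamma$-class. If $x\mathrel\gamma x'$, then $(x\circ y)\mathrel\gamma(x'\circ y)$ for all $y$. Thus $L_{x'}L_x^{-1}$ lies in $N_\gamma$, and it sends $x$ to $x'$. The $\gamma$-classes are therefore the orbits of $N_\gamma$.

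1) The classes of $\gamma\vee\zeta$ are the orbits of $N_\gamma N_\zeta$. Inside such a class, every $\gamma$-class meets every $\zeta$-class. Counting classes proves modularity.

Suppose $x\mathrel\gamma y\mathrel\zeta z$ and $gx=x$. Choose $h\in N_{\gamma'}$ with $hgy=y$. Then $gz\mathrel{\gamma'}hgz\mathrel{\zeta'}z$. Hence $(\gamma\vee\zeta)'\le\gamma'\vee\zeta'$. The map $\gamma\mapsto\gamma'$ is monotone, so also $(\gamma\wedge\zeta)'\le\gamma'\wedge\zeta'$. Submodularity follows.

2) Point stabilizers preserve every $\alpha$-class by definition. Since $G\supseteq\operatorname{Stab}(x^1)$, the orbit $Gx^1$ is a class of some $\xi\in\mathcal L$, and $G$ is the setwise stabilizer of that class.

The $\xi$-class of $x^a$ has stabilizer $N_\xi\operatorname{Stab}(x^a)$. This group is contained in $G$ and conjugate to $G$, so it equals $G$. The relation "the $\xi$-classes of $x$ and $y$ have the same stabilizer" belongs to $\mathcal L$, and hence contains $\gamma$. Thus $x\mathrel\gamma y$ and $gx=x$ imply $gy\mathrel\xi y$. This says that $\gamma'\le\xi$. ∎

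From now on, $\zeta_l$, $\mu_l$, and $\lambda_l$ come from Lemma 2 applied to $\mathcal L$, $w$, and $\gamma\mapsto w(\gamma')$. In particular,

$$
\sum_l\lambda_l\bigl(1-w(\zeta_l)\bigr)=w(\alpha),\qquad\sum_l\lambda_l=\mu_s. \tag{11}
$$

By Lemmas 2 and 5, the numbers $\lambda_l$ are the same at all coordinates. Moreover, every exchange bijection carries $\alpha$ and $\zeta_l$ at one coordinate to $\alpha$ and $\zeta_l$ at the other. Changing the symbols of an information set one at a time now shows that $\alpha$ and all $\zeta_l$ are congruences of $\mathcal C$.

### C. An Inequality for Aligned Answers

The next lemma is the main step. Its left side measures what an answer reveals about a file when the other files are known. Its right side measures what the answer reveals when they are unknown.

**Lemma 7.** For every $\eta>0$ there is a constant $K$, depending only on $\mathcal C$ and $\eta$, with the following property. Let $X$ be a finite array of independent uniform codewords. Let $A_j=\varphi_j(X_j)$, $j\in[n]$, satisfy $\mathsf H(A\mid A_I)\le\delta$ for every information set $I$. Fix $j$ and split $X_j=(x,y)$, where $x\in\Sigma^\beta$. Then

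$$
\mathsf H(A_j\mid\alpha(x),y)\le\sum_l\lambda_l\,\mathsf I(\zeta_l(x);A_j)+\eta\beta+K\delta. \tag{12}
$$

*Proof:* Write $\varphi=\varphi_j$ and $\eta_0=\eta/(2+\mu_s)$. We first choose two integers.

Choose $R$ so that, for every law on at most $q$ values, the expected logarithm of the number of distinct values among $R$ independent samples is at least the entropy minus $\eta_0$. This is possible because that logarithm bounds the empirical entropy, whose mean converges uniformly to the entropy.

Let $a_1,a_2,\dots$ run cyclically through $[R]$. For points $x^1,\dots,x^R\in\Sigma$, consider a product $u_1\cdots u_M$ of independent uniform elements $u_b\in\operatorname{Stab}(x^{a_b})$. One cycle can produce the identity and every element of every one of these stabilizers. The product therefore tends to the uniform law on the group $G$ that they generate. Choose $M$ so that, for all such points, $u_1\cdots u_Mx^1$ takes each value with probability at most $q^{\eta_0}/|Gx^1|$.

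*Step 1. A random approximate symmetry.* Take finitely many routes from $j$ whose outward and return trips generate $\Gamma$. Make these trips in turn with independent uniform parameters, and repeat the whole list. The resulting permutation tends to the uniform law on $\Gamma$. Stop after enough repetitions that its entropy is at least $\log|\Gamma|-\eta_0/M$, and let $L$ be the number of exchanges used.

Apply this procedure independently at each position of $x$. At each position of $y$, do the same, but reuse the outward parameters on every return trip. Let $v$ list all parameters, chosen independently of $(x,y)$. The procedure maps $(x,y)$ to $(gx,y)$, where $g\in\Gamma^\beta$ is a function of $v$.

At every exchange, the current word is uniform and independent of $v$, and the parameters of that exchange are uniform. Together they are distributed as the contents of an information set. The hypothesis and the chain rule therefore give

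$$
\mathsf H(B\mid A_j,v)\le L\delta,\qquad\text{where }B=\varphi(gx,y). \tag{13}
$$

*Step 2. Conditional copies.* Given $(A_j,B,v)$, draw $R$ independent copies $(x^a,y^a)$ of $(x,y)$, and call their list $\Omega$. Every copy determines $A_j$. Hence

$$
\begin{aligned}
\mathsf H(\Omega)&\le\mathsf H(A_j)+R\,\mathsf H(x,y\mid A_j),\\
\mathsf H(\Omega\mid v)&\ge\mathsf H(A_j)+R\,\mathsf H(x,y\mid A_j,B,v).
\end{aligned}
$$

The two conditional entropies on the right differ by $\mathsf H(B\mid A_j,v)$. Thus $\mathsf I(v;\Omega)\le RL\delta$, and

$$
\Delta:=\beta\log|\Gamma|-\mathsf H(g\mid\Omega)\le\eta_0\beta/M+RL\delta. \tag{14}
$$

Almost surely, $\varphi(gx^a,y^a)=B$ for all $a$. For each position $i\in[\beta]$, let $\gamma_i$ and $G_i$ be the relation and group that Lemma 6 associates with $x_i^1,\dots,x_i^R$.

*Step 3. Resampling without changing the answer.* Put $g_0=g$. For $b=1,\dots,M$, draw $g_b$ from the law of $g$ conditioned on $\Omega$ and on the image of $x^{a_b}$ being $g_{b-1}x^{a_b}$. Each $(\Omega,g_b)$ has the law of $(\Omega,g)$. Thus the values $\varphi(g_bx^a,y^a)$ agree for all $a$. One of them is unchanged at each step, so all remain equal to $B$.

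The increment $u_b=g_{b-1}^{-1}g_b$ lies in $\prod_i\operatorname{Stab}(x_i^{a_b})$, a group of size $(|\Gamma|/q)^\beta$. Its entropy given $\Omega$ and the past is

$$
\mathsf H(g\mid\Omega,gx^{a_b})\ge\beta\log(|\Gamma|/q)-\Delta.
$$

Given $(\Omega,g_0)$, the increments thus have average relative entropy at most $M\Delta$ from independent uniform increments. For any two laws, $\mathsf H(P)\ge-\log\max P'-D(P\|P')$. Data processing, the choice of $M$, and Lemma 6 now give

$$
\mathsf H(g_Mx^1\mid\Omega,g_0)\ge\sum_i\mathbb E\,w(\gamma_i')-\eta_0\beta-M\Delta.
$$

The pair $(g_Mx^1,y^1)$ has the law of $(gx,y)$, so it is uniform. Its answer $B$, its second part $y^1$, and its classes $\alpha(g_Mx^1)=\alpha(g_0x^1)$ are functions of $(\Omega,g_0)$. Consequently,

$$
\begin{aligned}
w(\alpha)\beta-\mathsf H(A_j\mid\alpha(x),y)
&=\mathsf H(x\mid A_j,\alpha(x),y)\\
&\ge\sum_i\mathbb E\,w(\gamma_i')-\eta_0\beta-M\Delta.
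\end{aligned}\tag{15}
$$

*Step 4. Counting classes.* The symbols $x_i^1,\dots,x_i^R$ meet at most $q^{w(\gamma_i\vee\zeta_l)-w(\zeta_l)}$ classes of $\zeta_l$. By the choice of $R$, subadditivity, and (13),

$$
\begin{aligned}
\sum_i\mathbb E\bigl[w(\gamma_i\vee\zeta_l)-w(\zeta_l)\bigr]
&\ge\mathsf H(\zeta_l(x)\mid A_j,B,v)-\eta_0\beta\\
&\ge(1-w(\zeta_l))\beta-\mathsf I(\zeta_l(x);A_j)-L\delta-\eta_0\beta.
\end{aligned}
$$

Multiply by $\lambda_l$ and sum over $l$. By (4), this bounds the sum in (15) from below. By (11), the terms $w(\alpha)\beta$ cancel. Using (14), we obtain (12) with $K=(MR+\mu_s)L$. ∎

### D. Proof of Theorem 2

By Theorem 1 and (7), it remains to prove a gap, uniform in $f\ge3$, for a balanced nonadditive code.

The code is the product of its restrictions $\mathcal C_S$ to the connected components $S$ of its matroid. Each is balanced of rate $\rho$. Given the queries, the answers outside $S$ are independent of the data in $S$, so the nodes in $S$ alone form a protocol for $\mathcal C_S$. Hence

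$$
k/\mathsf C_f(\mathcal C)\ge\sum_S r(S)/\mathsf C_f(\mathcal C_S).
$$

Some component is nonadditive. A component of rank one is a relabeled repetition code, which is additive. We may therefore assume that $\mathcal C$ is connected and $k\ge2$. Then $w(\alpha)>0$.

Put $\varepsilon=k/\mathsf C_f(\mathcal C)-n\sigma_f$, take protocols whose rates tend to capacity, and use the notation of Lemma 4. For each value $u$ of $U$, apply Lemma 7 to the $t$ undesired files with $\delta=\sum_I\mathsf H(A\mid A_I,U=u)$. Averaging over $u$ and using (9), we get

$$
h^\alpha_{\{m\}}(j)\le\sum_l\lambda_l\,\mathsf I\bigl(\zeta_l(X_j^{(m)});A_j\mid U\bigr)+(\eta+K'\varepsilon)\beta+o(\beta) \tag{16}
$$

for all $j\in[n]$ and $m\in[t]$. Here $K'$ depends only on $\mathcal C$ and $\eta$.

Sum (16) over $j$ and $m$. By (6), the left side is at least $tn\rho\,w(\alpha)\beta-o(\beta)$. Independence of the files, (6), and (8) give

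$$
\begin{aligned}
\sum_{j,m}\mathsf I\bigl(\zeta_l(X_j^{(m)});A_j\mid U\bigr)
&\le\sum_j\bigl(h_{[t]}(j)-h_{[t]}^{\zeta_l}(j)\bigr)\\
&\le\bigl(n\sigma_t(1-w(\zeta_l))+\varepsilon/\rho\bigr)\beta+o(\beta).
\end{aligned}
$$

Apply (11), divide by $tn\beta$, and pass to the limit. This yields

$$
w(\alpha)\,(\rho-\sigma_t/t)\le\eta+(K'+\mu_s)\varepsilon.
$$

Since $t\ge2$, we have $\sigma_t/t\le(\rho+\rho^2)/2$. Choose $\eta=w(\alpha)\rho(1-\rho)/4$. Then $\varepsilon\ge\eta/(K'+\mu_s)$, a positive constant independent of $f$. Letting $f\to\infty$ gives the asymptotic statement. ∎

## V. Worst-Case PIR Capacity of MDS Codes

We now determine how small the capacity of an MDS code can be.

**Theorem 3.** For $n>k\ge2$ there is a constant $K_{n,k}$ such that, for every $f$,

$$
\frac1{(k+1)\lceil\sqrt f\,\rceil}\le\inf_{\mathcal C}\mathsf C_f(\mathcal C)\le\frac{K_{n,k}}{\sqrt f}.
$$

The infimum is over all $[n,k]$ MDS codes on finite alphabets. The upper bound holds for the code $\mathcal C_p$ below whenever the prime $p$ is sufficiently large in terms of $n$ and $f$. In particular, $\mathsf C_\infty(\mathcal C_p)\to0$ as $p\to\infty$.

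### A. A Protocol for Every MDS Code

We adapt the partition scheme of [18]. Let $s=\lceil\sqrt f\,\rceil$, add constant dummy files to reach $s^2$ files, and identify $\Sigma$ with $\mathbb Z_q$. Take $\beta=1$.

To retrieve the desired symbol at node $j$, choose a uniform set $S$ of $s-1$ files and download them from $k$ other nodes. Send node $j$ a partition of the files into $s$ blocks of size $s$, and download the block sums. If $\theta\in S$, choose the partition uniformly. Otherwise, choose it uniformly subject to $S\cup\{\theta\}$ being a block.

In both cases node $j$ sees a uniform partition, and the user obtains the symbol. Repeating independently for $j\in[k]$ costs at most $k(k+1)s$ symbols. This proves the lower bound.

### B. A Nonlinear MDS Code

Let $p>n^2$ be prime and put $M=n2^{n+1}$. A message consists of polynomials of degree less than $k$ over $\mathbb F_p$: one polynomial $u$, and a list $b=(b_{l,s})$ with $k<l\le n$ and $s\in[M]$. The $j$-th symbol of its codeword in $\mathcal C_p$ is $(b(j),z_j)$, where

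$$
z_j=u(j)+\omega_j(b),\qquad
\omega_j(b)=\begin{cases}0,&j\le k,\\ \sum_{s}b_{j,s}(0)^n,&j>k.\end{cases}
$$

Any $k$ symbols determine $b$ and then $u$. Thus $\mathcal C_p$ is MDS over an alphabet of size $q=p^\nu$, where $\nu=M(n-k)+1$.

Index the stored stripes by $[N]$, $N=f\beta$, and let $B_\theta$ be the set of stripes of file $\theta$. For $S\subseteq[N]$, let $\mathbb P_S$ be the law of the stored data after all $z$-symbols in stripes outside $S$ are replaced by independent uniform symbols. The true law is $\mathbb P=\mathbb P_{[N]}$.

**Lemma 8.** For every product event $E=\{X_j\in E_j\text{ for all }j\}$ and every $d\ge0$,

$$
\mathbb P(E)\le2^N\Bigl(p^{-d}+\sum_{|S|\le d}\mathbb P_S(E)\Bigr). \tag{17}
$$

*Proof:* In one stripe, let $\hat u$ be the polynomial of degree less than $k$ that interpolates $z_1,\dots,z_k$. The stripe is a codeword exactly when the defects $e_l=z_l-\hat u(l)-\omega_l(b)$, $l>k$, vanish. Let $e$ list the defects of all stripes, and let $\chi$ be a nontrivial additive character of $\mathbb F_p$. For $\xi\in(\mathbb F_p^{n-k})^N$, Fourier expansion gives

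$$
\mathbb P_S(E)=\sum_{\operatorname{supp}\xi\subseteq S}c_\xi,\qquad c_\xi=\mathbb E_\emptyset\bigl[1_E\,\chi(\xi\cdot e)\bigr].
$$

To bound $c_\xi$, fix all $z$-symbols. Add $\sum_jh_j(1-Z/j)$ to each polynomial $b_{l,s}(Z)$, using independent uniform coefficients for every polynomial and stripe. As $k\ge2$, this preserves the law of $b$. The data of node $j$ do not depend on the vector $h_j$.

Applying the Cauchy–Schwarz inequality once for each $h_j$, as in [15], removes the indicators of all $E_j$. It bounds $|c_\xi|^{2^n}$ by the average of the $n$-fold multiplicative difference of $\chi(\xi\cdot\omega)$. The $n$-fold difference of $(y+h_1+\dots+h_n)^n$ is $n!\prod_j(h_j-h_j')$. The average therefore factors over polynomials and stripes. Each polynomial with a nonzero coefficient in $\xi$ contributes

$$
\Pr\Bigl(\prod_{j<n}(h_j-h_j')=0\Bigr)\le n/p\le p^{-1/2}.
$$

By the choice of $M$, we get $|c_\xi|\le p^{-n|\operatorname{supp}\xi|}$.

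Let $c_S$ be the sum of the $c_\xi$ with support exactly $S$. It has at most $p^{(n-k)|S|}$ terms, so $|c_S|\le p^{-|S|}$. Inclusion–exclusion also gives $c_S\le\sum_{S'\subseteq S}\mathbb P_{S'}(E)$. In $\mathbb P(E)=\sum_Sc_S$, use the first bound for $|S|>d$ and the second for $|S|\le d$. ∎

### C. Upper Bound on the PIR Rate

Let $\Delta\ge1$, $d=(\Delta+1)\beta$, and $c=1/(2n)$. Fix one node and one query with at most $p^{\Delta\beta}$ possible answers. Write the node's uniform data as $(b,z)$. Let $\pi(a\mid b,z_S)$ be the probability of answer $a$ given $b$ and the $z$-symbols in the stripes $S$. For the actual answer $a$, put

$$
\Psi(S)=\log_p\pi(a\mid b,z_S).
$$

Call file $\theta$ *exposed* if some set $S$, disjoint from $B_\theta$ and of size at most $d$, satisfies $\Psi(S\cup B_\theta)-\Psi(S)>c\beta$. The set of exposed files depends only on the node's query and data.

**Lemma 9.** Except with probability $3\cdot4^Np^{-c\beta/8}$ over the data, at most $32n^2(\Delta+1)^2$ files are exposed.

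*Proof:* We always have $\Psi(S\cup V)\le\Psi(S)+|V|$ and $\Psi([N])=0$. Each of the quantities

$$
\begin{gathered}
-\Psi(S)-\Delta\beta,\qquad \Psi(S)-\Psi(S\cup V),\\
\Psi(S)+\Psi(V)-\Psi(S\cup V)-\Psi(S\cap V)
\end{gathered}
$$

is a random variable $W$ with $\mathbb E\,p^W\le1$. For the first two, sum over answers and condition on the variables in the denominator. For the third, conditioning on $(b,z_{S\cup V})$ bounds the expectation by

$$
\sum_a\mathbb E\,\frac{\pi(a\mid b,z_S)\,\pi(a\mid b,z_V)}{\pi(a\mid b,z_{S\cap V})}=1,
$$

where $0/0=0$ and the equality uses independence of the $z$-symbols. By Markov's inequality and a union bound, outside an event of the stated probability all these quantities are at most $c\beta/8$. Fix such data.

For each exposed $\theta$, choose a witness $S_\theta$. For every $V$ disjoint from $B_\theta$, the preceding bounds give

$$
\begin{aligned}
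\Psi(V\cup B_\theta)-\Psi(V)
&\ge\Psi((S_\theta\cap V)\cup B_\theta)-\Psi(S_\theta\cap V)-c\beta/8\\
&\ge3c\beta/4-|S_\theta\setminus V|.
\end{aligned}
$$

Select each exposed file independently with probability $c/(2(\Delta+1))$. Let $V$ consist of the stripes of all files that were not selected. Adding the selected files one at a time gives

$$
\sum_{\theta\text{ selected}}\bigl(3c\beta/4-|S_\theta\setminus V|\bigr)\le-\Psi(V)\le(\Delta+1)\beta.
$$

Given that $\theta$ is selected, the mean of $|S_\theta\setminus V|$ is at most $c\beta/2$. Taking expectations bounds the number of exposed files by $8(\Delta+1)^2/c^2$. ∎

*Proof of the upper bound in Theorem 3:* Consider a protocol with error probability at most $1/4$, and put $\Delta=4\nu\mathsf D/\beta$. Along any sequence with vanishing error, Fano's inequality eventually gives $\Delta\ge1$. Choose $\theta$ uniformly. By Markov's inequality, with probability at least $3/4$ the queries allow at most $p^{\Delta\beta}$ answer tuples.

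Fix $\theta$ and such queries. Let $E$ be the event that $\theta$ is exposed at no node and that the user correctly estimates the $\beta$ symbols $z_{1,B_\theta}$.

Let $|S|\le d$. Under $\mathbb P_S$, the answers are independent given $b$ and all $z$-symbols in $S\cup B_\theta$. Under this conditioning, the probability that node $j$ answers $a_j$ and does not expose $\theta$ is at most

$$
p^{c\beta}\,\pi_j\bigl(a_j\mid b(j),z_{j,S\setminus B_\theta}\bigr).
$$

The vector $z_{1,B_\theta}$ is uniform and independent of all variables in these bounds. Summing over answer tuples gives $\mathbb P_S(E)\le p^{nc\beta-\beta}=p^{-\beta/2}$.

The event $E$ is a disjoint union of at most $p^{\Delta\beta}$ product events, one for each answer tuple. Summing (17) over them gives $\mathbb P(E)\le2\cdot4^Np^{-\beta/2}$.

By privacy, $\theta$ is independent of $(Q_j,X_j)$ for each $j$. Lemma 9 therefore bounds the probability that the answers are short and $\theta$ is exposed at node $j$. Decoding succeeds with short answers with probability at least $1/2$, so

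$$
\frac12\le\frac{32n^3(\Delta+1)^2}{f}+3n\,4^{f\beta}p^{-c\beta/8}+2\cdot4^{f\beta}p^{-\beta/2}.
$$

For $p$ sufficiently large in terms of $n$ and $f$, the last two terms total at most $1/4$ for every $\beta\ge1$. Then $\Delta^2\ge f/(512n^3)$. The rate equals $4\nu k/\Delta$, and $\nu$ depends only on $n$ and $k$. ∎

## VI. Conclusion

We characterized the almost affine codes that achieve the MDS-PIR capacity with noncolluding nodes and one-round protocols. The weight condition of [4] is the only requirement for two files. From three files on, the code must also be additive. For fixed $n>k\ge2$, the MDS property alone guarantees a rate of order $1/\sqrt f$ and no more. The latter bound lets the alphabet grow with $f$, and we have not determined the exact capacity of a fixed nonadditive code. Storage codes that are not almost affine lie outside the classification.
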